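# How Much of the Joint-Action Space Must a Centralized Model Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized training makes a Dec-POMDP learnable from a number of episodes polynomial in its joint-action space. With $N$ agents and $|A|$ actions each, that space has size $|A|^N$. Zhang, Lu, Garg and Foerster suggested that a model should only have to cover what one equilibrium uses. We determine how the cost of learning one equilibrium grows with $|A|$.

For returns in $[0,1]$, we learn an $\epsilon$-Nash equilibrium of any tabular Dec-POMDP in their setting from $|A|^{\lceil 1/\epsilon\rceil}\,\mathrm{poly}(|S|,H,1/\epsilon,\log(N|A|))$ episodes. The number of agents thus enters only through a logarithm. Exponential dependence on $1/\epsilon$ is necessary, even with binary actions and a generative model. For correlated and coarse correlated equilibria we find the exact exponent of $|A|$, for every $N$ and all but finitely many $\epsilon$. It is the largest number of distinct coupons, out of $N$, whose expected collection time is below $1/\epsilon$. Nash equilibria follow the same law asymptotically. With individual rewards the exponent is $\lceil(1-\epsilon)N\rceil$. The results that break the curse of multiagency in Markov games therefore fail under partial observability, even when the state is visible throughout training.

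## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private histories. Planning in them is NEXP-complete [5]. Zhang et al. [25] observed that learning them can nevertheless take few samples, because a model conditioned on the central state and the joint-action is valid for all policies at once. Their Adapted R-MAX algorithm has sample complexity

$$\tilde O\big(|S|^2\,|A|^N\big)\cdot\mathrm{poly}(H,1/\epsilon), \tag{1}$$

where $S$ is the state space and $H$ is the effective horizon. This is still exponential in the size of the team.

The same authors give a reason to expect better. A Dec-POMDP commonly has many solutions, each visiting a small part of the environment, and a model has to cover only one of them.

If a solution must be globally optimal, this cannot help in the worst case, since a single joint-action may carry all the reward. If it need only be an equilibrium, it helps a great deal when agents observe the state. The cost is then linear in $|A|$ and polynomial in everything else [14, 22]. Under partial observability, the general bounds we know of are exponential in $N$ or in $H$.

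We show that the true cost is $|A|^k$, for an exponent $k$ that depends on the accuracy. Define

$$T_k=\sum_{i=0}^{k-1}\frac{N}{N-i}\quad(0\le k\le N),\qquad T_{N+1}=\infty,\qquad \kappa=N\big(1-e^{-1/(\epsilon N)}\big). \tag{2}$$

Here $T_k$ is the expected time to collect $k$ distinct coupons out of $N$. The following table gives the exponent, excluding the values of $\epsilon$ at which it jumps.

| Rewards | Solution | Exponent of $\lvert A\rvert$ |
|---|---|---|
| Shared | $\epsilon$-correlated or coarse correlated equilibrium | $\max\{k:T_k<1/\epsilon\}$, which is within one of $\kappa$ |
| Shared | $\epsilon$-Nash equilibrium, large $N$ | $\lfloor 1/\epsilon\rfloor$ |
| Shared | $\epsilon$-Nash equilibrium, any $N$ | $\kappa\pm O\big(\sqrt{\kappa\ln(2/\epsilon)}+\ln(2/\epsilon)\big)$ |
| Individual | $\epsilon$-correlated or coarse correlated equilibrium | $\lceil(1-\epsilon)N\rceil$ |

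At $\epsilon=0.1$, the first row gives exponent 6 for ten agents and exponent 9 for a thousand. The full exponent $N$ of (1) becomes necessary when $\epsilon$ falls below $1/T_N\approx 1/(N\ln N)$.

**Summary of contributions.**

1. We introduce Marginal R-MAX, which learns a centralized model that is accurate whenever at most $k$ agents depart from random play. One dataset serves all $\binom Nk$ groups of agents.
2. We find equilibria inside this model. At any fixed accuracy, this reduces the dependence on $N$ from exponential to logarithmic, with no assumption on how the agents' actions interact.
3. We prove lower bounds with matching exponents. They hold when the transitions are known, all agents receive the same observations, and the learner may query any state.
4. We show that an exponential lower bound persists with binary actions, even when the environment is known up to a string of $O(1/\epsilon)$ bits. A compact parametrization of the model therefore does not remove it.

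## 2 Related Work

**Learning with the central state.** The closest work is [25], whose assumptions and proof outline we follow when learning the model. That outline comes from E³ and R-MAX [6, 16, 23]. Lee et al. [17] study POMDPs in which the state is revealed after each episode. Cai et al. [7] analyze centralized training with state access, including for games. Liu et al. [18] learn equilibria without the state under a revealing condition. When applied to many agents, these guarantees scale with the joint-action space.

**Avoiding the joint-action space.** In fully observable Markov games, coarse correlated equilibria can be learned at a cost linear in $|A|$ [14, 22]. So can Nash equilibria when rewards are shared [22]. Algorithms for extensive-form games avoid joint-actions but pay for the number of information sets [4], which here is exponential in $H$. Recent work with restricted observations assumes decoupled dynamics [15] or homogeneous agents [1]. We assume neither.

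**Queries in normal-form games.** Approximate correlated equilibria need few payoff queries, because one random query informs all players [11]. General-sum Nash equilibria can need exponentially many [3]. In a normal-form game with shared rewards, approximate Nash equilibria are easy, since every improvement raises a bounded potential [19].

We use both sample sharing and the potential argument. We also adapt the minimax proof that correlated equilibria exist [13]. The extremality of uniform coupon collecting is known [2], and we include a short proof. Our hard environments use Reed–Solomon codes [21] and Newman's method of shrinking a family of fingerprints [20].

## 3 Background

### 3.1 Dec-POMDPs

There are $N$ agents, a finite state space $S$, an individual action set $A$, and a horizon $H$. In state $s$, agent $j$ observes $O^j(s)$. The joint-action $\mathbf a\in A^N$ yields a reward $R(s,\mathbf a)\in[0,1]$ and a next state drawn from $P(\cdot\mid s,\mathbf a)$. As in the analysis of [25], observations are deterministic. The learner does not know $P$, $R$ or $O$.

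The initial state is fixed, since a random one costs only an extra step. We normalize rewards so that **the total reward of every episode lies in $[0,1]$**.

A policy $\pi^j$ maps agent $j$'s action-observation history to a distribution over actions. We write $J(\pi)$ for the expected total reward of the joint-policy $\pi=(\pi^1,\dots,\pi^N)$. In the variant with *individual rewards*, each agent has its own normalized reward and its own value $J^j$.

### 3.2 Equilibria

Let $\mu$ be a distribution over joint-policies, sampled once before the episode. It is an **$\epsilon$-coarse correlated equilibrium** (CCE) if, for every agent $j$ and every policy $d$,

$$\mathbb E_{\pi\sim\mu}\big[J(d,\pi^{-j})-J(\pi)\big]\le\epsilon .$$

It is an **$\epsilon$-correlated equilibrium** (CE) if this also holds with $d=\phi(\pi^j)$, for every map $\phi$ on agent $j$'s policies. An **$\epsilon$-Nash equilibrium** is an $\epsilon$-CCE that is a product distribution. With individual rewards, agent $j$'s condition uses $J^j$. A lower bound for CCE applies to all three notions.

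### 3.3 Access During Training

Our upper bounds run decentralized policies and read the states, joint-actions, joint observations and rewards after each episode. Our lower bounds also allow state-based exploration policies, as in MARCO [25], and generative queries at arbitrary pairs $(s,\mathbf a)$. One episode or one query counts as one sample.

Fix $N$, $\epsilon$ and a solution concept. Its **sample exponent** is the infimum of those $e$ for which some learner, on every instance, finds a solution with probability at least $2/3$ from $|A|^e\,\mathrm{poly}(|S|,H)$ samples. The polynomial may depend on $N$, $\epsilon$ and $e$.

## 4 Methods

### 4.1 Centralized Marginal Models

Call an agent **idle**, written $\bot$, if it draws a fresh uniform action at every step. Other agents are **active**. A joint-policy is **$k$-sparse** if at most $k$ agents are active.

For a set $I$ of $k$ agents, define the marginal dynamics and reward

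$$P_I(\cdot\mid s,\mathbf a_I)=\mathbb E_{\mathbf a_{-I}}P(\cdot\mid s,\mathbf a),\qquad R_I(s,\mathbf a_I)=\mathbb E_{\mathbf a_{-I}}R(s,\mathbf a),$$

where $\mathbf a_{-I}$ is uniform. If everyone outside $I$ is idle, the agents in $I$ face exactly the $k$-agent Dec-POMDP $(P_I,R_I)$. For each $k$-sparse $\pi$, fix a set $I(\pi)$ of size $k$ containing its active agents.

A **probe** at $s$ is a step at which all $N$ agents act uniformly. It records $(\mathbf a,r,s')$ and the observations at $s$. Every probe supplies a sample to every marginal model. We estimate $P_I(\cdot\mid s,\mathbf a_I)$ and $R_I(s,\mathbf a_I)$ by averaging over the probes at $s$ that agree with $\mathbf a_I$. If there are none, the estimates are arbitrary.

**Definition 4.1 (Known marginal model).** Let $K$ be the set of states with $m$ recorded probes. Run a $k$-sparse $\pi$ in the estimated model for $I(\pi)$, stopping on arrival at a state outside $K$. Let $\hat J_K(\pi)$ be its expected reward. Let $\hat e_K(\pi)$ be the probability that one of $s_1,\dots,s_H$ lies outside $K$.

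> **Algorithm 1: Marginal R-MAX**
>
> **Input:** sparsity $1\le k\le N$, accuracy $\xi\in(0,1)$, failure probability $\delta\in(0,1)$.
>
> 1. Set $\alpha=\xi/(8H^2)$, $L=|S|+(k+1)\ln(N|A|)+\ln(8|S|/\delta)$, and $m=\lceil 8|A|^kL/\alpha^2\rceil$. Start with $K=\emptyset$.
> 2. While some $k$-sparse $\pi$ has $\hat e_K(\pi)>\xi/2$:
>    - Draw $h$ uniformly from $\{1,\dots,H\}$.
>    - Follow $\pi$ for $h-1$ steps, then let all agents act uniformly.
>    - If $s_h\notin K$, record step $h$ as a probe, and update $K$ and the estimates.
> 3. For $k$-sparse $\pi$, return $\hat J(\pi)=\min\{1,\hat J_K(\pi)\}$. For every other $\pi$, return the optimistic value $\hat J(\pi)=1$.

With individual rewards, the same probes give an estimate $\hat J^j$ for each agent.

### 4.2 Finding an Equilibrium Inside the Model

The simplest rule is to maximize $\hat J$ while charging slightly less than $\epsilon$ for each active agent. No agent can then gain more than the charge by deviating. Returns are at most 1, so only about $1/\epsilon$ agents are active.

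Randomizing over which agents are active does better. By minimax duality, it suffices to consider an adversary who proposes deviations from a fixed distribution. This adversary often picks an agent that it has already activated. It therefore needs at least $T_{k+1}$ draws, in expectation, to leave the $k$-sparse policies. Its total gain over those draws is at most 1, so a $k$-sparse equilibrium with error $1/T_{k+1}$ exists.

## 5 Sample Complexity in Tabular Dec-POMDPs

All proofs are in the appendix. We begin with the guarantee for the model.

**Theorem 5.1.** With probability at least $1-\delta$, Algorithm 1 stops within

$$O\!\left(\frac{|A|^k\,|S|\,H^5}{\xi^3}\Big(|S|+k\ln(N|A|)+\ln\frac1\delta\Big)\right)$$

episodes, and $|\hat J(\pi)-J(\pi)|\le\xi$ for every $k$-sparse $\pi$. With individual rewards, this holds for all $\hat J^j$ simultaneously.

This gives a guarantee for teams of any size.

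**Theorem 5.2.** Let $\epsilon,\delta\in(0,1)$. There is a learner that, in every Dec-POMDP and with probability at least $1-\delta$, outputs an $\epsilon$-Nash equilibrium after

$$O\!\left(\frac{|A|^{\min\{N,\lceil1/\epsilon\rceil\}}\,|S|\,H^5}{\epsilon^6}\Big(|S|+\frac{\ln(N|A|)}{\epsilon}+\ln\frac1\delta\Big)\right)$$

episodes. Moreover, for every $c$, no coalition of $c$ agents can raise the value by more than $c\epsilon$ by changing its policies.

Our main theorem determines the exponent.

**Theorem 5.3.** Fix $1\le k\le N$ and $\epsilon\in(0,1)$.

**(a) Shared rewards.** If $T_k<1/\epsilon<T_{k+1}$, then the sample exponent of both $\epsilon$-CE and $\epsilon$-CCE is exactly $k$. More precisely:

- An $\epsilon$-CE can be learned from $O\big(|A|^k|S|H^5(|S|+\ln|A|)\big)$ episodes.
- For all large $|A|$, learning an $\epsilon$-CCE requires $\Omega(|A|^k)$ samples on instances with $|S|=O(\log^2|A|)$ and $H=O(\log|A|)$.

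The implied constants depend only on $N$ and $\epsilon$.

**(b) Individual rewards.** The same two bounds hold if $k-1<(1-\epsilon)N<k$.

**(c) Nash equilibria with shared rewards.** The sample exponent lies between $\lfloor\kappa\rfloor$ and

$$\kappa+O\big(\sqrt{\kappa\ln(2/\epsilon)}+\ln(2/\epsilon)\big),$$

with an absolute implied constant. It equals $k$ if $k<1/\epsilon<k+1$ and $N>(k-1)/(1-k\epsilon)$.

Since $k$ can be arbitrarily large, no learner has sample complexity polynomial in $N,|S|,|A|,H$ and $1/\epsilon$ together. The next theorem shows that this obstruction needs neither large action sets nor many unknown parameters.

**Theorem 5.4.** Let $n\ge100$, $N\ge n+1$ and $\epsilon<1/(128n)$. There is an explicit family of Dec-POMDPs, indexed by $y\in\{0,1\}^n$, with binary actions and observations, $O(n^2)$ states, and horizon $n+1$. Any learner that finds an $\epsilon$-CCE with probability at least $2/3$ on every member needs at least $e^{n/8}/3$ samples.

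For binary actions, Theorems 5.2 and 5.4 give a cost of $2^{\Theta(\min\{N,1/\epsilon\})}$, up to polynomial factors.

## 6 Hard Environments

In a fully observable team problem, a deterministic Markov policy uses one joint-action per state and time. Both environments below hide part of the state. This forces the team to use many different joint-actions in the same state.

### 6.1 The Fingerprint Game

Let $\mathbb F$ be the field with $q=2^b\ge N$ elements, and fix distinct $z_1,\dots,z_N\in\mathbb F$. A message $x\in\mathbb F^k$ gives agent $j$ the target

$$c_j(x)=\sum_{i=1}^k x_i z_j^{\,i-1}.$$

Any $k$ targets determine $x$ by interpolation. Let $\mathcal L$ be a list of $\mathbb F_2$-linear maps $\mathbb F\to\mathbb F_2^t$, called fingerprints. An action is a pair $(u,v)\in\mathbb F\times\{1,\dots,g\}$, consisting of a symbol and a guess. The only unknown is a table $f:\mathbb F^k\to\{1,\dots,g\}$.

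**Announcement phase.** The environment draws a hidden $\ell$ uniformly from $\mathcal L$. Over $kb$ steps it draws the bits of a uniform message $x$ and shows each bit to every agent. Actions have no effect in this phase.

The state stores the time, $\ell$, the latest bit, and running sums for $\ell(c_1(x)),\dots,\ell(c_N(x))$. These sums can be updated bit by bit, because $x\mapsto\ell(c_j(x))$ is $\mathbb F_2$-linear. The state never stores $x$ itself.

**Answer phase.** At step $H=kb+1$, agent $j$ plays $(u_j,v_j)$. The set of agents who pass is

$$B=\{j:\ell(u_j)=\ell(c_j(x))\}.$$

If $|B|\ge k$, let $\hat x$ be the message interpolated from the symbols of the $k$ lowest-numbered agents in $B$. Agent $j$ **wins** if $|B|\ge k$, $j\in B$ and $v_j=f(\hat x)$.

- *Shared reward.* The reward is 1 if some agent wins. Otherwise it is $T_{\min\{|B|,k-1\}}/T_k$.
- *Individual rewards.* Agent $j$ receives 1 if it wins, or if $j\in B$ and $|B|<k$. Otherwise it receives 0.

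Both are functions of the final state and joint-action, and both consult at most one entry of $f$. The agents do not know $\ell$, so they can pass reliably only by playing their true targets. Once $k$ of them do, the remaining reward depends on a uniformly random entry of a table of size $q^k$.

### 6.2 The Relay Game

There are $n$ relays and one speaker, all with binary actions. Any further agents have no effect. The environment draws a hidden index $\iota$. With probability $1/2$ the episode is *live*, and $\iota=0$. Otherwise it is a *test*, and $\iota$ is uniform on $\{1,\dots,n\}$.

Each step $h\le n$ produces a bit $x_h$, which every agent then observes. In a live episode this bit is the speaker's action. In a test it is a fair coin. The state stores the time, $\iota$, the latest bit, and $x_\iota$ once it has been drawn.

At step $n+1$ the relays play $u\in\{0,1\}^n$. A test pays 1 if $u_\iota=x_\iota$. A live episode pays 1 if $u$ is within Hamming distance $n/4$ of the unknown string $y$. All other rewards are zero.

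The tests push the relays to copy what they hear. Once they do, the speaker has a profitable deviation, which is to send $y$.

## 7 Conclusion and Future Work

Learning one equilibrium can be far cheaper than learning the whole environment, as Zhang et al. anticipated. At fixed accuracy, the cost is logarithmic in the number of agents. The saving shrinks as the accuracy improves, following a coupon-collector law, and it disappears below $\epsilon\approx1/(N\ln N)$. State-based exploration and generative access do not change these exponents.

The results have three limitations. First, they concern samples only, and our planning steps use exhaustive search. Second, an equilibrium can be far from optimal, and ours leave most of a large team idle when $\epsilon$ is large. Third, we have not settled the threshold values of $\epsilon$, the exact Nash exponent for intermediate $N$, or the best dependence on $|S|$ and $H$. A natural next question is which restrictions on the interaction between agents restore polynomial dependence on $1/\epsilon$.

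## A Theoretical Results

### A.1 Notation

Let $\Pi^j$ consist of agent $j$'s deterministic policies together with $\bot$, and let $\Pi=\prod_j\Pi^j$. These sets are finite. Every stochastic policy is equivalent to a mixture of deterministic ones [12], so it suffices to check deviations in $\Pi^j$. We write $\mathrm{act}(\pi)$ for the number of active agents.

Let $J_K$ and $e_K$ be the quantities of Definition 4.1 computed with the true marginals. Thus $e_K(\pi)$ is the probability that $\pi$ visits a state outside $K$ in the real environment.

Call a state $s$ **accurate** if its $m$ probes give, for all $I$ of size $k$, all $\mathbf a_I$ and every reward function,

$$\|\hat P_I(\cdot\mid s,\mathbf a_I)-P_I(\cdot\mid s,\mathbf a_I)\|_1\le\alpha,\qquad |\hat R_I(s,\mathbf a_I)-R_I(s,\mathbf a_I)|\le\alpha .$$

We use the standard Chernoff, Hoeffding and Bernstein inequalities [8]. We also use the following bound from [24]. The empirical distribution of $n$ independent samples on $S$ has $L_1$ error above $\alpha$ with probability at most $2^{|S|}e^{-n\alpha^2/2}$.

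### A.2 Basic Lemmas

Whether step $h$ is recorded depends only on what happens before its joint-action is drawn. We may therefore generate $m$ independent probes for each state in advance, and reveal them as they are recorded.

**Lemma A.1 (Model error).** With probability at least $1-\delta/2$, every state is accurate.

*Proof.* Fix $(s,I,\mathbf a_I)$. The number of matching probes is binomial with mean at least $8L/\alpha^2$. It is at least $4L/\alpha^2$ except with probability $e^{-L}$.

Condition on which probes match. In those probes, the actions outside $I$ remain independent and uniform. The next states are therefore independent draws from $P_I$, and the rewards are independent with mean $R_I$. The transition estimate fails with probability at most $2^{|S|}e^{-2L}\le e^{-L}$. Each of the at most $N$ reward estimates fails with probability at most $2e^{-L}$.

There are at most $|S|(N|A|)^k$ triples. The total failure probability is at most $4N|S|(N|A|)^ke^{-L}\le\delta/2$. ∎

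**Lemma A.2 (Simulation).** If all states in $K$ are accurate, then every $k$-sparse $\pi$ satisfies

$$|\hat e_K(\pi)-e_K(\pi)|\le\xi/4,\qquad |\hat J_K(\pi)-J(\pi)|\le\xi/4+e_K(\pi).$$

*Proof.* Couple the true and estimated processes for $I(\pi)$. Observations at known states are exact. While the histories agree, we can therefore use the same actions, and couple the next states to differ with probability at most $\alpha/2$. The stopped trajectories differ with probability at most $H\alpha/2$, which gives the first bound.

The two sums of mean rewards differ by at most $H\alpha$ when the trajectories agree, and by at most $H$ otherwise. Hence

$$|\hat J_K-J_K|\le H\alpha+H^2\alpha/2\le\xi/4.$$

Finally, $0\le J-J_K\le e_K$, because the reward collected after leaving $K$ lies in $[0,1]$. ∎

The next three lemmas hold for an arbitrary function $\hat J:\Pi\to[0,1]$, viewed as a game with a shared payoff.

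**Lemma A.3 (Charging for activity).** For every $\lambda>0$, there is a $\pi\in\Pi$ with $\mathrm{act}(\pi)\le1/\lambda$ at which no coalition of $c$ agents can raise $\hat J$ by more than $c\lambda$.

*Proof.* Let $\pi$ maximize $\hat J(\pi)-\lambda\,\mathrm{act}(\pi)$. The all-idle policy has a nonnegative objective, so $\lambda\,\mathrm{act}(\pi)\le1$. A deviation by $c$ agents raises $\mathrm{act}$ by at most $c$ and cannot raise the objective. ∎

**Lemma A.4 (Sparse correlated equilibria).** For $1\le k\le N$, the game $\hat J$ has a $(1/T_{k+1})$-CE supported on $k$-sparse joint-policies.

*Proof.* For $k=N$, take a maximizer of $\hat J$. Now let $k<N$.

Consider a finite zero-sum game. The minimizer picks a $k$-sparse $\pi\in\Pi$. The maximizer picks an agent $j$ and a map $\phi:\Pi^j\to\Pi^j$. The payoff is $\hat J(\phi(\pi^j),\pi^{-j})-\hat J(\pi)$. We must show that the value $v$ is at most $1/T_{k+1}$, so assume $v>0$. By the minimax theorem [10], some distribution $w$ over pairs $(j,\phi)$ earns at least $v$ against every $k$-sparse $\pi$.

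Start from the all-idle policy $\pi_0$. At each step draw $(j,\phi)\sim w$ independently and apply it, obtaining $\pi_1,\pi_2,\dots$. Let $\tau$ be the first time that $k+1$ distinct agents have been drawn. For $t<\tau$ the policy $\pi_t$ is $k$-sparse, so the next step raises $\hat J$ by at least $v$ in conditional expectation. Thus, for every $n$,

$$1\ge\mathbb E\big[\hat J(\pi_{\min\{\tau,n\}})-\hat J(\pi_0)\big]\ge v\,\mathbb E\min\{\tau,n\}.$$

It follows that $v\,\mathbb E\tau\le1$. In particular, at least $k+1$ agents have positive weight.

It remains to show that $\mathbb E\tau\ge T_{k+1}$. Let $w_j$ be the probability of drawing agent $j$. Let $U_i$ be the total weight of the undrawn agents once $i$ distinct agents have appeared, so $U_0=1$.

The next new agent is $j$ with probability $w_j/U_i$. By Cauchy–Schwarz, its conditional expected weight is

$$\frac1{U_i}\sum_{j\text{ undrawn}}w_j^2\ge\frac{U_i}{N-i}.$$

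Induction gives $\mathbb EU_i\le(N-i)/N$. The wait for the next new agent has conditional mean $1/U_i$. By Jensen's inequality,

$$\mathbb E\tau=\sum_{i=0}^{k}\mathbb E\frac1{U_i}\ge\sum_{i=0}^k\frac N{N-i}=T_{k+1}.\qquad∎$$

**Lemma A.5 (Sparse independent play).** For every $\lambda>0$, the game $\hat J$ has a $\lambda$-Nash equilibrium in which the expected number of active agents is at most $N(1-e^{-1/(\lambda N)})$.

*Proof.* Over product distributions $\mu$ on $\Pi$, maximize

$$\Phi(\mu)=\mathbb E_\mu\hat J+\lambda\sum_j\ln\mu^j(\bot).$$

A maximizer exists by compactness and upper semicontinuity.

Suppose agent $j$ gains $G$ by deviating to $d$. Mixing $d$ into $\mu^j$ with weight $\theta$ changes $\Phi$ by at least $\theta G+\lambda\ln(1-\theta)$. This change is nonpositive, so letting $\theta\to0$ gives $G\le\lambda$.

Comparison with the all-idle policy gives $\sum_j\ln\mu^j(\bot)\ge-1/\lambda$. By the AM–GM inequality, the average of $\mu^j(\bot)$ is at least $e^{-1/(\lambda N)}$. ∎

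**Lemma A.6 (Few fingerprints).** Let $\beta\in(0,1)$ and $t=\lceil\log_2(2/\beta)\rceil$. There is a list $\mathcal L$ of $\lceil6b/\beta\rceil$ linear maps $\mathbb F_2^b\to\mathbb F_2^t$ such that each nonzero vector is sent to zero by at most a $\beta$ fraction of the list.

*Proof.* Draw the maps independently and uniformly. Each sends a fixed nonzero vector to zero with probability $2^{-t}\le\beta/2$. By Chernoff's bound, the fraction that do so exceeds $\beta$ with probability at most $e^{-\beta|\mathcal L|/6}\le e^{-b}$. A union bound over the fewer than $2^b$ nonzero vectors leaves positive probability of success. ∎

### A.3 Sample Complexity Analysis: Upper Bounds

**Proof of Theorem 5.1.** Suppose the loop runs while all states in $K$ are accurate. By Lemma A.2, the chosen policy has $e_K(\pi)\ge\xi/4$. The episode then records a probe with conditional probability

$$\frac1H\sum_{h=1}^H\Pr{}^\pi(s_h\notin K)\ge\frac{\xi}{4H}.$$

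Let $X_i=1$ if episode $i$ records a probe, or if before that episode the algorithm has stopped or $K$ contains an inaccurate state. Otherwise let $X_i=0$. Then $\Pr(X_i=1\mid\text{past})\ge\xi/(4H)$.

Set $W=\lceil8H(m|S|+1)/\xi\rceil$. The sum $\sum_{i\le W}X_i$ stochastically dominates a binomial with mean at least $2(m|S|+1)$. It therefore exceeds $m|S|$ except with probability $e^{-m|S|/4}\le\delta/2$.

At most $m|S|$ probes are ever recorded. Together with Lemma A.1, this shows that, with probability at least $1-\delta$, all states are accurate and the algorithm stops within $W$ episodes. Substituting $m$ gives the stated bound.

At termination, every $k$-sparse $\pi$ has $e_K(\pi)\le3\xi/4$. Lemma A.2 gives $|\hat J_K(\pi)-J(\pi)|\le\xi$, and truncating at 1 cannot increase this error. ∎

For the rest of this subsection we work on the event of Theorem 5.1. The optimistic last step of Algorithm 1 gives

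$$J(\pi)\le\hat J(\pi)+\xi\ \text{ for all }\pi,\qquad J(\pi)\ge\hat J(\pi)-\xi\ \text{ for }k\text{-sparse }\pi. \tag{3}$$

So a deviation from a $k$-sparse policy gains at most $2\xi$ more under $J$ than under $\hat J$. This holds even if the deviation leaves the $k$-sparse policies.

**Proof of Theorem 5.2.** Let $k_0$ be any positive integer with $\epsilon>1/(k_0+1)$. Run Algorithm 1 with

$$k=\min\{N,k_0\},\qquad \xi=\frac14\Big(\epsilon-\frac1{k_0+1}\Big).$$

Apply Lemma A.3 with $\lambda=\epsilon-2\xi>1/(k_0+1)$. The resulting policy is $k$-sparse. By (3), a coalition of $c\ge1$ agents gains at most $c\lambda+2\xi\le c\epsilon$.

For $k_0=\lceil1/\epsilon\rceil$ we have $\xi\ge1/(4k_0(k_0+1))=\Omega(\epsilon^2)$. Theorem 5.1 then gives the stated number of episodes. ∎

**Proof of the upper bounds in Theorem 5.3.** Take $\delta=1/3$.

(a) Run Algorithm 1 with $\xi=(\epsilon-1/T_{k+1})/2$ and output the distribution of Lemma A.4. By (3), it is an $\epsilon$-CE.

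(b) Run Algorithm 1 with $\xi=(\epsilon-1+k/N)/2$. For each set $I$ of $k$ agents, keep the others idle and choose a mixed Nash equilibrium [9] of the finite game $(\hat J^j)_{j\in I}$. Output the mixture of these equilibria over a uniformly random $I$.

Any deviation map of agent $j$ gains at most $2\xi$ when $j\in I$, and at most 1 otherwise. Its expected gain is at most $2\xi+1-k/N=\epsilon$.

(c) If $k<1/\epsilon<k+1$, the proof of Theorem 5.2 with $k_0=k$ gives exponent at most $k$.

For the general bound, set $\xi=\epsilon^2/8$ and $\lambda=\epsilon-4\xi$, so that $1/\lambda\le1/\epsilon+1$. Write $\Lambda=\ln(1/\xi)$. Run Algorithm 1 with sparsity

$$k'=\min\Big\{N,\ \big\lceil\kappa+1+\sqrt{2(\kappa+1)\Lambda}+\Lambda\big\rceil\Big\},$$

and output the product distribution $\mu$ of Lemma A.5.

The function $x\mapsto N(1-e^{-x/N})$ is increasing and 1-Lipschitz on $x\ge0$. The expected number of active agents is therefore at most $\kappa+1$. Agents are active independently, so Bernstein's inequality shows that a draw from $\mu$ is $k'$-sparse with probability at least $1-\xi$.

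By (3), $\mathbb E_\mu J\ge\mathbb E_\mu\hat J-2\xi$. Every deviation then gains at most $\lambda+3\xi\le\epsilon$. ∎

### A.4 Sample Complexity Analysis: Lower Bounds

**Proof of the lower bounds in Theorem 5.3.** We treat (a) and (b) together, using the fingerprint game. Define the positive slack

$$\rho=1-\epsilon T_k\ \text{ in case (a)},\qquad \rho=1-\epsilon-\frac{k-1}N\ \text{ in case (b)}.$$

Set $\beta=\rho/(4NT_k)$ and $g=\lceil6N/\rho\rceil$. Let $q=2^b$ be the largest power of two with $qg\le|A|$, and treat surplus actions as copies of one fixed action. Then $q>|A|/(2g)$, and $q\ge N$ for large $|A|$.

Take $\mathcal L$ from Lemma A.6. The game has $H=kb+1=O(\log|A|)$ and

$$|S|=O\big(kb\,|\mathcal L|\,2^{tN}\big)=O(\log^2|A|).$$

For a distribution $\mu$ over joint-policies, let $p(\mu,f)$ be the probability that at least one agent guesses $v_j=f(x)$.

*Step 1: Fingerprints behave like exact checks.* Define an ideal game by replacing $B$ with

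$$B^*=\{j:u_j=c_j(x)\}.$$

Under any distribution over decentralized policies, the pair of $x$ and the final joint-action is independent of $\ell$. Hence $\Pr(B\ne B^*)\le N\beta$, and all values in the two games differ by at most $N\beta$.

An $\epsilon$-CCE of the real game is therefore an $(\epsilon+2N\beta)$-CCE of the ideal game. In the ideal game, $\hat x=x$ whenever $|B^*|\ge k$.

*Step 2: Every $\epsilon$-CCE has $p\ge\rho/2$.* Let $d_j$ be the policy that answers $(c_j(x),f(x))$. Switching to $d_j$ changes no other agent's observations, so we may compare rewards with the other answers held fixed.

In case (a), this switch never lowers the ideal reward. It adds $j$ to $B^*$, and it earns 1 if the enlarged set has at least $k$ members. Suppose nobody guesses $f(x)$, and let $i=|B^*|$.

- If $i\le k-1$, each of the $N-i$ agents outside $B^*$ gains $(T_{i+1}-T_i)/T_k=N/((N-i)T_k)$.
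- If $i\ge k$, each of the $N$ agents gains $(T_k-T_{k-1})/T_k\ge1/T_k$.

Either way, the gain averaged over all $N$ agents is at least $1/T_k$. Averaging the $N$ equilibrium conditions gives

$$\frac{1-p}{T_k}\le\epsilon+2N\beta=\epsilon+\frac{\rho}{2T_k},$$

so $p\ge\rho/2$.

In case (b), the policy $d_j$ always earns agent $j$ an ideal reward of 1. If nobody guesses $f(x)$, at most $k-1$ agents are paid. Averaging the equilibrium conditions gives

$$1-\frac{k-1}N-p\le\epsilon+2N\beta\le\epsilon+\frac\rho2,$$

and again $p\ge\rho/2$.

*Step 3: Guessing requires samples.* Draw the entries of $f$ independently and uniformly. Consider a learner that uses at most $Q$ samples and outputs $\mu$.

The transitions do not depend on $f$. Each sample consults at most one entry, whose index is determined by the state and the joint-action. Reveal that entry to the learner, which can only help it. Conditional on the learner's entire transcript, the unrevealed entries remain independent and uniform.

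A fresh message $x$ has a revealed entry with probability at most $Q/q^k$. Otherwise, the $N$ guesses include $f(x)$ with probability at most $N/g$. Therefore

$$\mathbb E\,p(\mu,f)\le\frac Q{q^k}+\frac Ng\le\frac Q{q^k}+\frac\rho6 .$$

If the learner succeeds with probability at least $2/3$ for every $f$, Step 2 gives $\mathbb E\,p\ge\rho/3$. We conclude that

$$Q\ge\frac\rho6\,q^k\ge\frac\rho6\Big(\frac{|A|}{2g}\Big)^k .$$

Since $|S|$ and $H$ are polylogarithmic in $|A|$, the sample exponent is at least $k$. This proves (a) and (b).

(c) The lower bound in (a) used only $T_k<1/\epsilon$, and it applies to Nash equilibria. For an integer $1\le k\le\kappa$,

$$T_k<\int_0^k\frac{N\,dx}{N-x}=N\ln\frac N{N-k}\le\frac1\epsilon .$$

So the exponent is at least $\lfloor\kappa\rfloor$. If instead $k\epsilon<1$ and $N>(k-1)/(1-k\epsilon)$, then $T_k\le kN/(N-k+1)<1/\epsilon$, and the exponent is at least $k$. ∎

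The opposite integral comparison gives $T_k\ge N\ln\frac{N+1}{N+1-k}$. Hence $T_k<1/\epsilon$ implies $k<\kappa+1$, so the exponent in (a) is within one of $\kappa$, as stated in the introduction.

**Proof of Theorem 5.4.** Use the relay game with a uniformly random $y$. By Hoeffding's inequality, any fixed $u$ satisfies

$$\Pr_y\big(\mathrm{dist}(u,y)\le n/4\big)\le e^{-n/8}. \tag{4}$$

Run a learner with a budget of $Q$ samples in a reference environment where live episodes always pay zero. Let $\mu$ be its output, which is independent of $y$. Couple this run with the real one by using the same randomness. By (4), the two runs coincide except with probability $Qe^{-n/8}$.

Now fix $\mu$. Let $V(y)$ be the probability that a live episode pays under $\mu$. By (4) and Markov's inequality,

$$V(y)\le\frac1{64n} \tag{5}$$

except with probability $64ne^{-n/8}$. Let $e_j$ be the probability that $u_j\ne x_j$ in a test. Conditional on a test, $(x,u)$ is independent of $\iota$. There are two cases.

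*Case 1: Some $e_j\ge1/32$.* Let relay $j$ deviate by always playing $u_j=x_j$. This gains $e_j/(2n)$ from tests and loses at most $V(y)/2$ from live episodes. Under (5), the net gain is at least $1/(128n)>\epsilon$.

*Case 2: Every $e_j<1/32$.* By Markov's inequality, a test has $\mathrm{dist}(u,x)>n/4$ with probability below $1/8$.

Let $D(y)$ be the probability that the relays, with policies drawn from $\mu$ and fed the string $y$, answer within distance $n/4$ of $y$. Test strings are uniform and independent of the policies, so $\mathbb E_y[1-D(y)]<1/8$. Hence $D(y)\ge1/2$ with probability at least $3/4$.

Let the speaker deviate by always sending $y$. Tests are unaffected, so the gain is $(D(y)-V(y))/2$. This exceeds $\epsilon$ whenever $D(y)\ge1/2$ and (5) holds.

In both cases, $\mu$ fails to be an $\epsilon$-CCE with probability at least $3/4-64ne^{-n/8}$ over $y$. The real run therefore fails with probability at least

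$$\frac34-(Q+64n)e^{-n/8}.$$

For this to be at most $1/3$, we need $Q\ge\frac5{12}e^{n/8}-64n$. For $n\ge100$, this is at least $e^{n/8}/3$. ∎
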